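# When Can One Dataset Replace Another? A Blackwell Theorem for Gaussian Regression Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize when one large dataset is at least as valuable as another for every prior and every bounded objective. The model is Gaussian linear regression with a fixed number of data sources, a known correlation matrix across sources, and any number of covariates per source. Each record contains a standardized outcome and some of the sources. We use two criteria as the sample size $N$ grows: exponentially reliable decisions at a fixed signal strength, and expected payoffs when $R^2=O(N^{-1/2})$. They give the same ranking. One dataset dominates another exactly when the second can be packed into the sample space of the first, with correlated record types occupying nearly orthogonal subspaces. Dominance comes with an explicit method for synthesizing the second dataset, and a single quadratic forecasting problem detects its failure. When all sources are correlated, the test is a network flow problem. When sources are independent and their number is part of the input, the theorem MIP\*=RE implies that the test is undecidable, and that the limiting value of data in this forecasting problem is uncomputable.

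## 1 Introduction

Disputes over data and market power often turn on replicability. An incumbent holds one collection of records, and an entrant can assemble a different one from brokers and partners. The two cover different people and link different attributes. A regulator would like to know whether the entrant can do everything the incumbent can, without knowing what either firm believes or intends to build.

Colla Rizzi (2025) argues that the dimensions of a large dataset determine what it is worth. He derives a closed form for a rectangular dataset, under a Gaussian prior and quadratic loss, and extends it to datasets with no covariate in common. This suggests a more basic question. *What do the dimensions of two datasets say about their relative value when the records overlap in any pattern, and the prior and the objective are unrestricted?*

We answer this question for Gaussian linear regression. Covariates come from finitely many sources with a known correlation matrix, and the *type* of a record is the set of sources it contains. Comparisons are asymptotic in the number of records $N$ and uniform in the number of covariates. There are three findings.

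1. **Two criteria give one ranking.** The first asks that every task one dataset performs with exponentially small error can be performed with exponentially small error by the other. The second is Le Cam's comparison of expected payoffs, for signals with $R^2=O(N^{-1/2})$. Both are equivalent to a packing condition on subspaces (Theorem 1).

2. **One forecasting problem tests all uses.** A firm designs a catalogue of distinct products and forecasts their outcomes under quadratic loss. A dataset that matches a rival on the catalogue associated with the rival's record counts dominates it under both criteria.

3. **Dimensions determine the ranking, but no algorithm recovers it.** With independent sources whose number is part of the input, dominance is undecidable. The limiting value of data in the catalogue problem is uncomputable (Theorem 2).

We develop three applications.

- **Aggregation.** With $m$ independent sources, $N$ complete records replace $m$ silos that together cover $mN$ different people. If every pair of sources is correlated, $mN$ complete records are needed.
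- **Mixing.** Taking linear combinations of records can beat every allocation of whole records to uses, and the advantage is unbounded as the number of sources grows.
- **Pricing.** One dataset dominates another exactly when it costs at least as much under every arbitrage-free list of per-record prices. Whether a given menu admits arbitrage is undecidable.

Section 2 reviews the literature. Section 3 presents the model, Section 4 the characterization, and Section 5 the applications. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Relevant Literature

**The Value of Data.** Schaefer and Sapi (2023) and Carballa Smichowski et al. (2022) measure returns to the scale and scope of data, and Colla Rizzi (2025) models them. Verchand and Montanari (2024) and Risebrow and Berrett (2026) study regression with incomplete records under specific losses. Koutris et al. (2015) and Wu et al. (2026) study arbitrage in the sale of data. Our ranking fixes neither a prior nor a loss.

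**Comparison of Experiments.** The question goes back to Blackwell (1953) and Le Cam (1964). Hansen and Torgersen (1974) compare linear normal experiments with fixed, fully observed designs. Moscarini and Smith (2002), Mu et al. (2021) and Farooq et al. (2024) compare large samples on a fixed finite state space, where divergences of Rényi type govern the ranking. Here the dimension of the state can grow with the sample, and records omit covariates. Theorem 2 shows that no computable list of indices characterizes the resulting order for all numbers of sources.

**Transformations of Gaussian Data.** Splitting Gaussian observations by adding noise and rotating is a standard device (Leiner et al., 2021; Dharamshi et al., 2024). Brennan and Bresler (2020) use random rotations, and the link between regression and negatively spiked covariance matrices, to reduce one statistical problem to another. Our synthesis uses these ideas.

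**Orthogonal Representations of Graphs.** When the dominating dataset consists of complete records, our packing condition is a weighted, approximate form of the projective rank of Mančinska and Roberson (2016). See also Paulsen et al. (2016) and the quantum matchings of Cui et al. (2025). Undecidability comes from Ji et al. (2020), through the game graph used by Mančinska, Roberson and Varvitsiotis (2016) and Mančinska, Spaas and Spirig (2025). We claim no novelty for these graph-theoretic ingredients. Our contribution is the theorem that this geometry governs the comparison of ordinary regression datasets.

## 3 A Model of Datasets

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm, and $\|\cdot\|_{op}$ is the operator norm. Projections are orthogonal projections. A sequence is *exponentially small* if it is at most $e^{-cN}$ for some $c>0$ and all large $N$.

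### 3.1 Setup

**Data-Generating Process.** There are $m$ sources with $d$ covariates each. An individual's covariates form an $m\times d$ matrix $\Omega^{1/2}z$, whose row $j$ is source $j$. The entries of $z$ are independent standard normals, and $\Omega$ is a known nonsingular correlation matrix. Independent sources correspond to $\Omega=I$. The outcome is
$$y=\langle\beta,z\rangle+\epsilon,\qquad \epsilon\sim\mathcal N(0,1-\|\beta\|^2),$$
with $\epsilon$ independent of $z$ and $\beta\in\mathbb R^{m\times d}$ unknown. Thus $y$ has variance one, and $\|\beta\|^2<1$ is the population $R^2$.

**Data.** A *type* is a nonempty set $S\subseteq\{1,\dots,m\}$. A record of type $S$ contains $y$ and the sources in $S$. Equivalently, it is $(y,\pi_Sz)$, where $\pi_S$ projects $\mathbb R^m$ onto the span of the columns of $\Omega^{1/2}$ indexed by $S$. The rank of $\pi_S$ is $|S|$, and $\pi_S\pi_T=\pi_S$ if and only if $S\subseteq T$.

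Types $S$ and $S'$ *overlap* if $\pi_S\pi_{S'}\ne0$, that is, if $\Omega_{jl}\ne0$ for some $j\in S$ and $l\in S'$. With independent sources, this means that they share a source.

A *profile* is a vector $a=(a_S)$ of nonnegative numbers. At scale $N$, it gives a dataset with $\lfloor Na_S\rfloor$ records of each type $S$, all on independent individuals. We write $\mathbf 1$ for the profile consisting of one unit of complete records. When comparing $a$ with $b$, we list the record types of $a$ as $T_1,\dots,T_n$ and those of $b$ as $S_1,\dots,S_{n'}$.

**Decision Problems.** A *decision problem with signal bound* $\rho<1$ specifies:

- a dimension $d$;
- a prior supported on $\{\|\beta\|^2\le\rho\}$;
- a set of actions, and a payoff in $[0,1]$ that depends on the action and on $\beta$.

Given one problem for each $N$, let $V_N(a)$ be the supremum of the expected payoff over randomized decision rules that use dataset $a$. All three ingredients may vary freely with $N$, while $m$, $\Omega$ and the profiles stay fixed.

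### 3.2 The Value of Data in a Forecasting Problem

**The Catalogue Problem for $b$.** A firm holds dataset $a$ and must launch $n'$ products, where product $i$ uses the sources in $S_i$. After seeing its data, it chooses attribute matrices $\xi_i\in\mathbb R^{m\times d}$ that have standard size and are mutually distinct:
$$\xi_i\xi_i^\top=d\,\pi_{S_i},\qquad \xi_i\xi_{i'}^\top=0\quad(i\ne i').$$
It then forecasts the mean outcomes $\theta_i=\langle\beta,\xi_i\rangle$ and loses $\|\theta-\hat\theta\|^2$. A seller facing linear demand, for instance, loses profit in proportion to the squared error in each demand intercept.

We evaluate this problem in the *Gaussian benchmark*, which follows Colla Rizzi (2025). The entries of $\beta$ are independent $\mathcal N(0,r/d)$, with $0<r\le1/(2m)$. Omitted covariates are treated as noise at their prior variance, so a record of type $T$ has outcome $\langle\beta,\pi_Tz\rangle$ plus independent $\mathcal N(0,1-r|T|)$ noise. Let $VoI_N(a,b)$ be the reduction in minimal expected loss due to the data, divided by $N$.

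Put $\Pi=\operatorname{diag}(\pi_{T_1},\dots,\pi_{T_n})$ and $\Pi'=\operatorname{diag}(\pi_{S_1},\dots,\pi_{S_{n'}})$. A *mixing matrix* is an $n'm\times nm$ matrix $M$ with $M=\Pi'M\Pi$ and $\|M\|_{op}\le1$. Write $M_{it}$ for its $m\times m$ blocks, and define
$$W(a,b)=\lim_{N\to\infty}\frac1N\max_{M}\sum_{i,t}(\operatorname{tr}M_{it})^2 .$$

**Lemma 1.** *The limit exists. The function $W$ is continuous, homogeneous of degree one and superadditive in $(a,b)$. Moreover,*
$$W(a,b)\le W(b,b)=\sum_S|S|^2b_S.$$

**Proposition 1 (Asymptotic Value of Information).** *There are constants $C$ and $\kappa_0$, depending only on $m,a,b$, such that for fixed $r$, fixed $\kappa\ge\kappa_0$ and $d\ge\kappa N$,*
$$\limsup_{N\to\infty}\big|VoI_N(a,b)-r^2W(a,b)\big|\le Cr^2/\sqrt\kappa .$$
*In particular, $VoI_N(a,b)\to r^2W(a,b)$ if $d/N\to\infty$.*

## 4 Ranking Datasets

### 4.1 The Characterization

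Take several records that contain the sources in $S$, and combine them with a unit vector of weights. The result is a valid record of type $S$, and orthogonal weight vectors give independent records. A subspace of weights therefore acts as a sample whose size is its dimension.

**Definition 1 (Fit).** *Profile $b$ fits in $a$ if, for each $N$, there are projections $(P_S)$ on $\mathbb R^n$ such that:*

1. *the range of $P_S$ is supported on the coordinates $t$ with $T_t\supseteq S$;*
2. $\operatorname{rank}P_S\ge Nb_S-o(N)$;
3. *$\operatorname{tr}(P_SP_{S'})=o(N)$ whenever $S\ne S'$ overlap.*

Types that do not overlap may reuse the same records. The projections need not commute.

**Theorem 1 (Comparison of Datasets).** *Fix $m$, $\Omega$, profiles $a,b$, and $\rho\in(0,1)$. The following are equivalent.*

1. *(Reliable decisions.) In every sequence of decision problems with signal bound $\rho$, if $1-V_N(b)$ is exponentially small, then so is $1-V_N(a)$.*
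2. *(Expected payoffs.) In every sequence of decision problems with signal bounds $\rho_N=O(N^{-1/2})$,*
$$\liminf_{N\to\infty}\big(V_N(a)-V_N(b)\big)\ge0 .$$
3. *(Forecasting.) $W(a,b)=W(b,b)$.*
4. *(Geometry.) $b$ fits in $a$.*

*If these conditions fail, there is a sequence of decision problems with signal bound $\rho$ and $d=\lceil\kappa N\rceil$, for a constant $\kappa$, in which both $1-V_N(b)$ and $V_N(a)$ are exponentially small.*

When the conditions hold, we say that $a$ *dominates* $b$ and write $a\succeq b$. By condition 4, the ranking does not depend on $\rho$, and it depends on $\Omega$ only through the positions of its zeros. The last sentence of the theorem shows that a failure of dominance is drastic: some task is almost certain to succeed with $b$ and almost certain to fail with $a$.

Condition 1 covers ordinary prediction, since the task may be to produce a predictor that meets a given accuracy target. We do not claim that forecasting for a randomly drawn individual detects every failure of dominance. Nor do we claim that condition 2 extends to a fixed signal bound.

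### 4.2 Synthetic Data

As in Blackwell's theorem, dominance comes with a garbling. Let $Q_\beta$ be the law of dataset $b$.

**Proposition 2 (Synthesis).** *Suppose $W(a,b)=W(b,b)$. There is a randomized transformation of dataset $a$, not depending on $\beta$, whose output law $\widehat Q_\beta$ has the following properties.*

1. *If $\rho_N=O(N^{-1/2})$, the total variation distance between $\widehat Q_\beta$ and $Q_\beta$ tends to zero, uniformly over $d$ and $\|\beta\|^2\le\rho_N$.*
2. *For every $\rho<1$ and $\varepsilon>0$, there is $c>0$ such that for all large $N$,*
$$\widehat Q_\beta(E)\le e^{\varepsilon N}Q_\beta(E)+e^{-cN}$$
*for all $d$, all $\|\beta\|^2\le\rho$ and all events $E$.*

The holder of $a$ can therefore run a rival's procedure on synthetic data, without knowing the rival's prior or objective.

## 5 Applications

### 5.1 Silos and Aggregation

In two important cases, counting records is enough.

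**Corollary 1.**

1. *If $a\succeq b$, then every family $\mathcal F$ of pairwise overlapping types satisfies*
$$\sum_{S\in\mathcal F}b_S\le\sum_{T:\ T\supseteq S\text{ for some }S\in\mathcal F}a_T .$$
2. *Suppose $\Omega$ has no zero entry. Then $a\succeq b$ if and only if $b$ is obtained from $a$ by deletion. That is, there are $x_{ST}\ge0$, for $S\subseteq T$, with $\sum_Tx_{ST}=b_S$ and $\sum_Sx_{ST}\le a_T$.*
3. *Suppose $\Omega=I$ and any two types used by $b$ are nested or disjoint. Then $a\succeq b$ if and only if $\sum_{T\supseteq S}a_T\ge\sum_{T\supseteq S}b_T$ for every $S$ used by $b$.*

*Proof.* For part 1, let $A=\sum_{S\in\mathcal F}P_S$. Then
$$(\operatorname{tr}A)^2\le\operatorname{rank}(A)\operatorname{tr}(A^2)=\operatorname{rank}(A)\,(\operatorname{tr}A+o(N)).$$
The rank is at most the number of records that contain some member of $\mathcal F$. Divide by $N^2$ and let $N\to\infty$.

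In part 2, all types overlap. The inequalities of part 1 are then the cut conditions for the flow $(x_{ST})$, which exists by the max-flow min-cut theorem. Conversely, a flow assigns disjoint sets of records to the types, and the corresponding coordinate projections give a fit.

In part 3, necessity follows by taking $\mathcal F$ to be the supersets of $S$. For sufficiency, treat the types of $b$ in decreasing order of size. Give $S$ a set of $Nb_S-O(1)$ records that contain $S$ and have not been given to a strict superset of $S$. The inequality ensures that enough remain. Overlapping types are nested, so they receive disjoint sets. □

Consider $m$ brokers, each holding one source on its own $N$ individuals. With independent sources, an aggregator with $N$ complete records dominates all the brokers together. If every pair of sources is correlated, it needs $mN$ records. In either case, if $m\ge2$, no profile of single-source records dominates a positive amount of complete records, however large that profile is.

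### 5.2 Mixing Records

Call a fit an *allocation* if its projections are coordinate projections, so that whole records are assigned to uses. Allocations sufficed in parts 2 and 3 of Corollary 1. In general they do not.

Take nine independent sources. Let $b$ contain one unit of each of the eighteen pairs of sources below, where "12" denotes $\{1,2\}$. The vectors are those of Cabello, Estebaranz and García-Alcaine (1996).

| Pair | Weights | Pair | Weights | Pair | Weights |
|---|---|---|---|---|---|
| 12 | (0,0,0,1) | 28 | (1,0,1,0) | 56 | (1,0,0,−1) |
| 13 | (1,1,0,0) | 34 | (1,−1,1,−1) | 59 | (1,0,0,1) |
| 15 | (0,0,1,0) | 36 | (1,−1,−1,1) | 69 | (0,1,−1,0) |
| 17 | (1,−1,0,0) | 37 | (0,0,1,1) | 78 | (1,1,−1,1) |
| 24 | (1,0,−1,0) | 46 | (1,1,1,1) | 79 | (1,1,1,−1) |
| 25 | (0,1,0,0) | 48 | (0,1,0,−1) | 89 | (−1,1,1,1) |

Pairs that share a source have orthogonal weights. Applying the weights to each group of four complete records shows that $4\cdot\mathbf 1\succeq b$. Each source lies in four pairs, so four units are also necessary. In an allocation, all but $o(N)$ records serve at most four pairs, because nine sources contain at most four disjoint pairs. An allocation therefore needs at least $18/4=4.5$ units.

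Any graph can arise as the pattern of overlaps. Create one independent source for each vertex and each edge, and set
$$S_v=\{v\}\cup\{\text{edges containing }v\}.\tag{5.1}$$
Two distinct types then overlap exactly when their vertices are adjacent.

Apply this to the graph on $\{-1,1\}^k$ in which orthogonal vectors are adjacent, with one unit of each type. Using the vertices themselves as weights, $k$ units of complete records suffice. Frankl and Rödl (1987) proved that, for large $k$ divisible by four, independent sets of this graph have size at most $(2-c)^k$, for an absolute constant $c>0$. An allocation thus needs at least $(2/(2-c))^k$ units. An assessment that considers only allocations can overstate the data an entrant needs by an arbitrarily large factor.

### 5.3 Data Prices

A list $p=(p_S)$ of per-record prices is *arbitrage-free* if $a\succeq b$ implies $p\cdot a\ge p\cdot b$. Otherwise a buyer who wants $b$ can buy a cheaper $a$ and synthesize it.

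**Corollary 2.** *For any profile $e$, $a+e\succeq b+e$ if and only if $a\succeq b$. Moreover, $a\succeq b$ if and only if $p\cdot a\ge p\cdot b$ for every arbitrage-free $p$.*

*Proof.* We use the cone argument familiar from Aumann (1962) and Fritz (2017). Dominance is reflexive and transitive by condition 1 of Theorem 1. By condition 3 and Lemma 1, it is preserved by sums, positive multiples and limits.

In particular, $a\succeq b$ implies $a+e\succeq b+e$. Conversely, if $a+e\succeq b+e$, repeated substitution gives $ka+e\succeq kb+e$ for every integer $k\ge1$. Dividing by $k$ and taking the limit gives $a\succeq b$.

Hence $a\succeq b$ if and only if $a-b$ lies in $\{x:x^+\succeq x^-\}$, where $x^\pm$ are the positive and negative parts. This set is a closed convex cone, and the arbitrage-free lists form its dual cone. The separating hyperplane theorem completes the proof. □

Thus data held by both firms, such as a public dataset, never changes whether one dominates the other.

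### 5.4 The Limits of Data Valuation

A *menu* offers some of the types at rational prices. It *admits arbitrage* if there are profiles $a\succeq b$, using only those types, with $p\cdot a<p\cdot b$.

**Theorem 2.** *Let $\Omega=I$, and let $m$ be part of the input.*

1. *No algorithm, given a rational profile $b$, halts if and only if $\mathbf 1\not\succeq b$. In particular, dominance is undecidable.*
2. *No algorithm, given rational $a$, $b$ and $\varepsilon>0$, computes $W(a,b)$ to within $\varepsilon$.*
3. *It is undecidable whether a menu admits arbitrage.*

Part 1 also rules out a characterization by indices. Suppose there were uniformly computable functions $I_1,I_2,\dots$ of $m$ and the profile, with $a\succeq b$ exactly when $I_k(a)\ge I_k(b)$ for all $k$. Searching for a violated inequality would halt exactly when dominance fails, a contradiction.

This is consistent with the closed form of Colla Rizzi (2025), which concerns a rectangular dataset and a target the firm does not choose. Part 2 keeps the Gaussian prior and the quadratic loss. The difficulty enters when the firm chooses what to forecast across product lines that share sources.

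## 6 Conclusion

In Gaussian regression, record counts and the pattern of correlation between sources determine whether one large dataset can replace another. The test is whether one dataset fits in the other, and it is the same for reliable decisions, for expected payoffs under weak signals, and for catalogue forecasting.

For competition policy, the structure of the data matters. With fully correlated sources, or with independent sources and a target whose record types are nested or disjoint, replicability can be checked by counting. With arbitrary overlaps, allocations can be badly misleading and no general algorithm exists. Whether Theorem 1 has an analogue for non-Gaussian covariates remains open.

## Appendix

Constants $C,c>0$ may depend on $m,\Omega,a,b$ and on a fixed upper bound below one for the signal. They never depend on $N$, $d$, $\beta$ or $r$. Dataset $a$ is written $(y,X)$, where $y\in\mathbb R^n$ and the $nm\times d$ matrix $X$ stacks the blocks $X_t=\pi_{T_t}z_t$.

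For a matrix $A$ with $m\times m$ blocks, let $\operatorname{btr}A=(\operatorname{tr}A_{it})_{i,t}$. This is a sum of $m$ disjoint submatrices of $A$, so
$$\|\operatorname{btr}A\|_{op}\le m\|A\|_{op},\qquad\|\operatorname{btr}A\|\le\sqrt m\,\|A\|.$$

We use three standard Gaussian facts.

- **Bernstein's inequality.** For a standard normal vector $g$ and symmetric $A$,
$$\Pr(|g^\top Ag-\operatorname{tr}A|\ge x)\le2\exp\!\big(-c\min\{x^2/\|A\|^2,\ x/\|A\|_{op}\}\big).$$
- **Singular values.** With probability at least $1-2e^{-x^2/2}$, all singular values of a $k\times d$ standard normal matrix, $k\le d$, lie within $\sqrt k+x$ of $\sqrt d$ (Davidson and Szarek, 2001).
- **Anderson's inequality.** Among balls of a given radius, a Gaussian law gives the largest probability to the one centered at its mean (Anderson, 1955).

### A.1 Mixing Matrices

**Proof of Lemma 1.** View $\max_M\|\operatorname{btr}M\|^2$ as a function of the record counts. It is increasing, by padding with zeros, and superadditive, by taking direct sums. Deleting a block row or column of $M$ costs at most $m^2$, since $\|\operatorname{btr}M\|_{op}\le m$. Fekete's lemma gives the limit. Superadditivity passes to the limit, and the bound $m^2$ gives continuity and homogeneity.

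For a mixing matrix $M$, put
$$f_{it}=\frac{\operatorname{tr}M_{it}}{|S_i|},\qquad \delta_i=1-\sum_tf_{it}^2 .$$
We have $\langle M_{it},\pi_{S_i}\rangle=\operatorname{tr}M_{it}$. Block row $i$ is a contraction of rank at most $|S_i|$, so $\sum_t\|M_{it}\|^2\le|S_i|$. Therefore
$$\sum_t\|M_{it}-f_{it}\pi_{S_i}\|^2=\sum_t\|M_{it}\|^2-|S_i|(1-\delta_i)\le|S_i|\,\delta_i.\tag{A.1}$$
Thus $0\le\delta_i\le1$. Since $\|\operatorname{btr}M\|^2=\sum_i|S_i|^2(1-\delta_i)$, the upper bound follows. When $a=b$, it is attained by $M=\Pi'$. □

It follows that condition 3 of Theorem 1 holds if and only if there are mixing matrices with
$$\sum_i\delta_i=o(N).\tag{A.2}$$

**Lemma 2.** *Conditions 3 and 4 of Theorem 1 are equivalent. They imply that $\sum_Ta_T\pi_T-\sum_Sb_S\pi_S$ is positive semidefinite.*

*Proof.* Assume (A.2). Let $F=(f_{it})$ and $\bar M=(f_{it}\pi_{S_i})=\Pi'(F\otimes I_m)$. Both have operator norm at most $m$. By (A.1), $\|M-\bar M\|^2=o(N)$ and $\|M\|^2\ge\operatorname{tr}\Pi'-o(N)$. The eigenvalues of $\Pi'-MM^\top$ lie in $[0,1]$, so its squared norm is at most its trace, which is $o(N)$. Hence
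$$\|\bar M\bar M^\top-\Pi'\|^2=o(N).\tag{A.3}$$
Block $(i,i')$ of $\bar M\bar M^\top$ is $(FF^\top)_{ii'}\pi_{S_i}\pi_{S_{i'}}$. Let $F_S$ consist of the rows of $F$ of type $S$. Then (A.3) is equivalent to
$$\|F_SF_S^\top-I\|^2=o(N)\ \text{ for all }S,\qquad\|F_SF_{S'}^\top\|^2=o(N)\ \text{ for overlapping }S\ne S'.\tag{A.4}$$

Since $M_{it}(I-\pi_{T_t})=0$, we also have $\sum_{i,t}f_{it}^2\|\pi_{S_i}(I-\pi_{T_t})\|^2=o(N)$. So setting to zero the columns $t$ of $F_S$ with $T_t\not\supseteq S$ changes $F_S$ by $o(\sqrt N)$ and preserves (A.4).

Next replace every nonzero singular value $\sigma$ of $F_S$ by one. Since $|\sigma-1|\le|\sigma^2-1|$, this is another change of size $o(\sqrt N)$, and (A.4) still holds. Now $P_S=F_S^\top F_S$ is a projection with the required support. Its rank is $Nb_S-o(N)$ by (A.4), and $\operatorname{tr}(P_SP_{S'})=\|F_SF_{S'}^\top\|^2$. So $b$ fits in $a$.

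Conversely, take a fit. Passing to subspaces, assume $\operatorname{rank}P_S\le\lfloor Nb_S\rfloor$. Choose $F_S$ with $\lfloor Nb_S\rfloor$ rows and $F_S^\top F_S=P_S$. Then (A.4) holds, so the corresponding $\bar M$ satisfies (A.3). The support condition gives $\bar M=\Pi'\bar M\Pi$. Lowering to one all singular values of $\bar M$ that exceed one produces a mixing matrix within $o(\sqrt N)$ of $\bar M$. Since $\|\operatorname{btr}\bar M\|^2=\sum_S|S|^2\operatorname{rank}P_S$, condition 3 follows.

Finally, sum the diagonal blocks of the matrix inequality $M^\top M\le\Pi$. This gives $\sum_{i,t}M_{it}^\top M_{it}\le\sum_t\pi_{T_t}$. By (A.1), (A.2) and Cauchy–Schwarz, the left side is $\sum_i\pi_{S_i}+o(N)$. Divide by $N$. □

### A.2 Proof of Proposition 1

Stack the $\xi_i$ into a matrix $\Xi$, so that the constraint reads $\Xi\Xi^\top=d\,\Pi'$. Take $\kappa_0$ large enough that $d\ge m(n+n')$.

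In the benchmark, the posterior of $\beta$ is Gaussian, and its covariance depends only on $X$. So for any catalogue chosen from the data, the posterior of $\theta$ is Gaussian with covariance
$$\Psi=r\operatorname{diag}(|S_i|)-r^2BK^{-1}B^\top,$$
where
$$B=\operatorname{btr}(\Xi X^\top/d),\qquad K=\operatorname{Cov}(y\mid X)=I+r\operatorname{btr}(XX^\top/d-\Pi).$$
In particular, $\|\Psi\|_{op}\le rm$.

Write $X=\sqrt d\,H\bar X$, where $H=(XX^\top/d)^{1/2}$ and $\bar X\bar X^\top=\Pi$. Then $M=\Xi\bar X^\top/\sqrt d$ is a mixing matrix, and $B=\operatorname{btr}(MH)$. Every mixing matrix arises in this way. Indeed, take $Z$ with $n'm$ orthonormal rows, all orthogonal to the rows of $\bar X$, and set
$$\Xi=\sqrt d\,\big(M\bar X+(\Pi'-MM^\top)^{1/2}Z\big).$$

With probability at least $1-2e^{-N/2}$, we have $\|H-\Pi\|_{op}\le C/\sqrt\kappa$. On this event, for $\kappa_0$ large, both $\|K^{-1}-I\|_{op}$ and $\|B-\operatorname{btr}M\|_{op}$ are at most $C/\sqrt\kappa$. Hence, for all catalogues simultaneously,
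$$\Big|\operatorname{tr}\Psi-r\sum_i|S_i|+r^2\|\operatorname{btr}M\|^2\Big|\le\frac{Cr^2N}{\sqrt\kappa}.\tag{A.5}$$
The minimal loss without data is $r\sum_i|S_i|$. With data it is the minimum of $\operatorname{tr}\Psi$, which is always $O(N)$. Taking expectations proves the proposition. □

### A.3 Separating Problems

**Lemma 3.** *If $W(a,b)<W(b,b)$, then the last sentence of Theorem 1 holds, and conditions 1 and 2 fail.*

*Proof.* Let $g=W(b,b)-W(a,b)$. Choose $\kappa$ so large that (A.5) holds for both datasets with $C/\sqrt\kappa\le g/8$. An action is a catalogue for $b$ together with forecasts. The payoff is one if
$$\|\theta-\hat\theta\|^2\le\ell_N:=r\sum_i|S_i|-r^2N\big(W(b,b)-g/2\big),$$
and zero otherwise.

*In the benchmark.* Let $N$ be large, and work on the event in (A.5). Dataset $b$ has a catalogue with $\operatorname{tr}\Psi\le\ell_N-r^2Ng/4$. With dataset $a$, every catalogue has $\operatorname{tr}\Psi\ge\ell_N+r^2Ng/4$.

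By Anderson's inequality, the posterior mean is the forecast most likely to succeed. By Bernstein's inequality and $\|\Psi\|_{op}\le rm$, its loss differs from $\operatorname{tr}\Psi$ by $r^2Ng/4$ or more with probability at most $2e^{-cr^2N}$. Therefore
$$\Pr(b\text{ fails})\le4e^{-cr^2N},\qquad\Pr(a\text{ succeeds})\le4e^{-cr^2N},\tag{A.6}$$
where the first bound holds for a suitable rule and the second for every rule.

*In the model of Section 3.1.* Given a signal bound $\rho$, take $r=\rho/(2m)$, and condition the benchmark prior on $\|\beta\|^2\le\rho$. The conditioning event has probability tending to one, since $\|\beta\|^2$ is distributed as $(\rho/2)\chi^2_{md}/(md)$.

For either dataset, let $P$ be the resulting joint law of $\beta$ and the data, and let $\tilde P$ be the benchmark law. Given $\beta$, they differ only in the variance of each residual $\epsilon_t=y_t-\langle\beta,X_t\rangle$. This variance is $1-\|\pi_{T_t}\beta\|^2$ under $P$ and $1-r|T_t|$ under $\tilde P$. Both are bounded away from zero, so
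$$\log\frac{dP}{d\tilde P}\le o(1)+C\Delta\sum_t(1+\epsilon_t^2),\qquad\Delta=\max_T\big|\,\|\pi_T\beta\|^2-r|T|\,\big|.\tag{A.7}$$
Before conditioning, $\|\pi_T\beta\|^2$ is distributed as $(r/d)\chi^2_{|T|d}$.

First fix $\rho$ and take $d=\lceil\kappa N\rceil$. For each $\varepsilon>0$, chi-square tail bounds show that the right side of (A.7) is at most $\varepsilon N$, except with exponentially small $P$-probability. Events that are exponentially unlikely under $\tilde P$ are therefore exponentially unlikely under $P$. So (A.6) gives the last sentence of Theorem 1, and condition 1 fails.

Next take $\rho_N=\nu/\sqrt N$ and $d=N^2$. Then $\Delta=O_P(N^{-3/2})$, so the right side of (A.7) tends to zero in $P$-probability. The total variation distance, $\mathbb E_P(1-d\tilde P/dP)_+$, tends to zero as well. Since $r^2N=\nu^2/(4m^2)$, (A.6) gives
$$V_N(b)-V_N(a)\ge1-8e^{-c\nu^2/(4m^2)}-o(1).$$
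For large $\nu$, condition 2 fails. □

### A.4 Proof of Proposition 2

Assume $b\ne0$, take $N$ large, and fix mixing matrices $M$ that satisfy (A.2).

**The Transformation.**

*Step 1: match the outcomes.* Draw $y'\sim\mathcal N(0,I_{n'})$ and independent uniform signs $s_1,\dots,s_{n'}$. Let $D=\operatorname{diag}(s_iI_m)$. Let $Y$ stack the blocks $y_t\pi_{T_t}$, and let $Y'$ stack the blocks $y_i'\pi_{S_i}$. Put
$$\lambda=\min_{T:a_T>0}\frac{\sum_{t:T_t=T}y_t^2}{Na_T},\qquad\lambda'=\max_{S:b_S>0}\frac{\sum_{i:S_i=S}y_i'^2}{Nb_S},\qquad\gamma=\min\big\{1,\sqrt{\lambda/\lambda'}\big\}.$$
By Lemma 2,
$$\gamma^2Y'^\top Y'\le\lambda N\sum_Sb_S\pi_S\le\lambda N\sum_Ta_T\pi_T\le Y^\top Y.$$
So $\gamma Y'Y^+$ is a contraction that maps $Y$ to $\gamma Y'$, where $^+$ denotes the pseudoinverse. Define
$$L=(I-Y'Y'^+)\,DM\,(I-YY^+)+\gamma Y'Y^+ .$$
The two terms act on orthogonal subspaces and have orthogonal ranges. Hence $L$ is a mixing matrix. Also $LY=\gamma Y'$ and $\operatorname{rank}(L-DM)\le2m$.

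*Step 2: mix the covariates.* With an independent $n'm\times d$ standard normal matrix $G$, set
$$X'=LX+(\Pi'-LL^\top)^{1/2}G .$$

*Step 3: smooth and rotate.* For each type used by $b$, overwrite the first $m^2+2$ records $(y_i',X_i')$ with independent records drawn at $\beta=0$. Then apply an independent, uniformly random orthogonal transformation across the records of that type.

**Reduction to $d\le m$.** The model and the transformation are equivariant under orthogonal transformations of the $d$ columns. For the analysis, we may thus assume that $\beta$ vanishes outside its first $m$ columns.

Every later column of $X$ is $\mathcal N(0,\Pi)$, independently of the rest of the data and of $L$. The corresponding column of $X'$ has covariance $LL^\top+\Pi'-LL^\top=\Pi'$, whatever $L$ is, and Step 3 preserves its law. These columns therefore form the same independent factor in $\widehat Q_\beta$ and in $Q_\beta$. We drop them and assume $d\le m$.

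**The Law after Step 2.** Regard $X$ and $X'$ as vectors in the Euclidean spaces $\{A:A=\Pi A\}$ and $\{A:A=\Pi'A\}$, which have dimension $O(N)$. Outer products below refer to these vectors. Write $\rho$ for the signal bound in either part of the proposition.

Let $v_t$ have block $\pi_{T_t}\beta$ in position $t$ and zeros elsewhere. Given $y$, the vector $X$ is Gaussian with mean $Y\beta$ and covariance $I-\sum_tv_tv_t^\top$. Hence
$$X'\mid y,y',s\ \sim\ \mathcal N\big(\gamma Y'\beta,\ I-\Gamma(L)\big),\qquad\Gamma(L)=\sum_t(Lv_t)(Lv_t)^\top.\tag{A.8}$$
Under $Q_\beta$, the outcomes $y'$ are also standard normal, and
$$X'\mid y'\ \sim\ \mathcal N(Y'\beta,\ I-\Gamma^0),$$
where $\Gamma^0$ is block diagonal with blocks $\Gamma^0_{ii}=(\pi_{S_i}\beta)(\pi_{S_i}\beta)^\top$.

Write $\Gamma=\Gamma(M)$ and $\Gamma^s=\Gamma(DM)$. Their blocks are
$$\Gamma_{ii'}=\sum_t(M_{it}\beta)(M_{i't}\beta)^\top,\qquad\Gamma^s_{ii'}=s_is_{i'}\Gamma_{ii'}.$$
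The $v_t$ are orthogonal and satisfy $\|v_t\|^2\le\rho$. So the eigenvalues of $\Gamma(L)$, $\Gamma$, $\Gamma^s$ and $\Gamma^0$ all lie in $[0,\rho]$. The blocks have bounded size, and $\Gamma(L)-\Gamma^s$ has bounded rank. Thus
$$\|\Gamma_{ii'}\|\le C\rho,\qquad\|\Gamma(L)-\Gamma^s\|\le C\rho.\tag{A.9}$$
Replacing $M_{it}$ by $f_{it}\pi_{S_i}$ in $\Gamma_{ii}$ gives $(1-\delta_i)\Gamma^0_{ii}$. By (A.1) and Cauchy–Schwarz, $\|\Gamma_{ii}-\Gamma^0_{ii}\|\le C\rho\sqrt{\delta_i}$. Hence
$$\sum_i\|\Gamma_{ii}-\Gamma^0_{ii}\|^2=o(\rho^2N).\tag{A.10}$$
All these bounds are uniform in $\beta$.

**Part 1: Weak Signals.** Here $\rho^2N=O(1)$. We have $1-\gamma=O_P(N^{-1/2})$ and $\|Y'\beta\|=O_P(\sqrt{\rho N})$. So the mean in (A.8) differs from $Y'\beta$ by $O_P(\sqrt\rho)$.

For Gaussian laws with covariances between $I/2$ and $I$, Pinsker's inequality bounds the total variation distance by a constant times the sum of the distances between means and between covariances. By (A.9), we may therefore replace the law in (A.8) with $\mathcal N(Y'\beta,I-\Gamma^s)$, at an expected cost of $o(1)$. It remains to compare the mixture over $s$ of $\mathcal N(0,I-\Gamma^s)$ with $\mathcal N(0,I-\Gamma^0)$.

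We use the second moment method. Let $\phi_A$ be the density of $\mathcal N(0,I-A)$ relative to $\mathcal N(0,I)$. For $A$ and $A'$ among $\Gamma^0$ and the $\Gamma^s$, Gaussian integration gives
$$\int\phi_A\phi_{A'}\,d\mathcal N(0,I)=\det(I-AA')^{-1/2}=\exp\Big(\tfrac12\operatorname{tr}(AA')+O(N\rho^4)\Big).$$
The traces are $O(N\rho^2)=O(1)$, and the error term tends to zero. Let $s'$ be an independent copy of $s$. By (A.10),
$$\operatorname{tr}(\Gamma^s\Gamma^0)=\|\Gamma^0\|^2+o(1),$$
$$\operatorname{tr}(\Gamma^s\Gamma^{s'})=\|\Gamma^0\|^2+o(1)+\sum_{i\ne i'}s_is_i's_{i'}s_{i'}'\|\Gamma_{ii'}\|^2 .$$
The last sum has mean zero and variance
$$2\sum_{i\ne i'}\|\Gamma_{ii'}\|^4\le C\rho^2\|\Gamma\|^2=O(N\rho^4)\to0.$$
Expanding the square and using the boundedness of the traces, we obtain
$$\int\big(\mathbb E_s\phi_{\Gamma^s}-\phi_{\Gamma^0}\big)^2\,d\mathcal N(0,I)=(1-2+1)\,e^{\|\Gamma^0\|^2/2}+o(1)=o(1).$$
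So the output of Step 2 is within $o(1)$ of $Q_\beta$ in total variation.

Step 3 cannot increase the distance between two laws. Applied to $Q_\beta$, it changes that law by $O(\sqrt\rho)$: it replaces boundedly many records, each by one whose law is $O(\sqrt\rho)$ away, and $Q_\beta$ is invariant under the rotations. This proves part 1.

**Part 2: Fixed Signals.** Let $n_S'=\lfloor Nb_S\rfloor$ for each type used by $b$. A record of type $S$ is a vector $h_i=(y_i',X_i')$ of dimension $k_S=1+d|S|\le1+m^2$. Under $Q_\beta$, it is centered Gaussian with covariance
$$\Sigma_S=\begin{pmatrix}1&(\pi_S\beta)^\top\\ \pi_S\beta&I\end{pmatrix},$$
whose eigenvalues lie in $[1-\sqrt\rho,1+\sqrt\rho]$. Let $J_S=\sum_{i:S_i=S}h_ih_i^\top$.

Both $\widehat Q_\beta$ and $Q_\beta$ are invariant under separate orthogonal transformations across the records of each type. The orbits of this action are the level sets of $J=(J_S)$. So the two laws have the same conditional distribution given $J$, and it suffices to compare the laws of $J$.

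For small $\eta>0$, let $\mathcal G$ be the event that $\|J_S/n_S'-\Sigma_S\|\le\eta$ for every type used by $b$. We establish three facts.

*(i) Under $\widehat Q_\beta$, the complement of $\mathcal G$ has exponentially small probability.* After Step 2, write $X_i'=\gamma y_i'\pi_{S_i}\beta+\zeta_i$. Given $(y,y',s)$, the vector $\zeta$ is centered Gaussian with covariance $I-\Gamma(L)\le I$. By (A.9) and (A.10), the average of $\zeta_i\zeta_i^\top$ over records of type $S$ has conditional mean $I-(\pi_S\beta)(\pi_S\beta)^\top+o(1)$.

Gaussian tail bounds and Bernstein's inequality now show that each of the following holds to any fixed accuracy, except with exponentially small probability:

- $\gamma$ and the average of $y_i'^2$ are close to one;
- the average of $y_i'\zeta_i$ is close to zero;
- the average of $\zeta_i\zeta_i^\top$ is close to $I-(\pi_S\beta)(\pi_S\beta)^\top$.

Together these place $J_S/n_S'$ close to $\Sigma_S$. Step 3 removes and adds boundedly many records, each with uniformly sub-Gaussian norm, and its rotation leaves $J_S$ unchanged. This proves (i), uniformly in $\beta$.

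*(ii) Under $\widehat Q_\beta$, the joint density of $J$ is at most $C$.* The overwritten records add to each $J_S$ a standard Wishart matrix with $m^2+2\ge k_S+1$ degrees of freedom. Its density is proportional to $\det(A)^{(m^2+1-k_S)/2}e^{-\operatorname{tr}A/2}$, which is bounded. These matrices are independent of each other and of the remaining records, and convolution preserves the bound.

*(iii) On $\mathcal G$, the density of $J$ under $Q_\beta$ is at least $\exp(-C\eta^2N-C\log N)$.* Under $Q_\beta$, the $J_S$ are independent Wishart matrices. By Stirling's formula, the log density of $J_S$ at $n_S'A$ is
$$-\frac{n_S'}2\Big(\operatorname{tr}(\Sigma_S^{-1}A)-k_S-\log\det(\Sigma_S^{-1}A)\Big)+O(\log N),$$
uniformly for $\|A-\Sigma_S\|\le\eta$. The expression in parentheses is $O(\eta^2)$.

By (ii) and (iii), the likelihood ratio of $\widehat Q_\beta$ to $Q_\beta$ on $\mathcal G$ is at most $\exp(C\eta^2N+C\log N)$. Choose $\eta$ with $C\eta^2<\varepsilon$, and use (i) on the complement. □

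### A.5 Proof of Theorem 1

Lemma 2 shows that conditions 3 and 4 are equivalent. Lemma 3 shows that each of conditions 1 and 2 implies condition 3, and proves the last sentence of the theorem.

Assume condition 3. In any decision problem, choose a rule for $b$ whose expected payoff is within $e^{-N}$ of $V_N(b)$, and apply it to the synthetic dataset. Part 1 of Proposition 2 gives condition 2. The payoff shortfall lies in $[0,1]$, so integrating part 2 gives
$$1-V_N(a)\le e^{\varepsilon N}\big(1-V_N(b)+e^{-N}\big)+e^{-cN}.$$
If $1-V_N(b)$ is exponentially small, a sufficiently small $\varepsilon$ makes the right side exponentially small. This is condition 1. □

### A.6 Proof of Theorem 2

A *game* consists of a finite set $\mathcal Q$ of questions, a finite set of answers, a rational distribution $\mu$ on pairs of questions, and a rule declaring each pair of answers $(o,o')$ to $(q,q')$ winning or losing. A *strategy* chooses a dimension $k$ and, for each question $q$, projections $(R_{q,o})_o$ on $\mathbb C^k$ that sum to the identity. With $\tau=\operatorname{tr}/k$, its winning probability is
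$$\sum_{q,q'}\mu(q,q')\sum_{(o,o')\text{ winning}}\tau(R_{q,o}R_{q',o'}).$$

We use the following result in its synchronous form (Ji et al., 2020; see Mousavi, Nezhadi and Yuen, 2022, for this framework).

**Theorem (MIP\*=RE).** *An algorithm maps each Turing machine to a game with the following property. If the machine halts, some strategy wins with probability one. Otherwise, every strategy wins with probability at most $1/2$.*

**From a Game to Record Types.** Form a graph whose vertices are the pairs $(q,o)$. Omit $(q,o)$ if $\mu(q,q)>0$ and $(o,o)$ loses on $(q,q)$. Join two distinct vertices if they have the same question, or if in some order they form a losing combination with positive $\mu$-probability. Adding questions that are never asked, we may assume there are at least two vertices.

Define types $S_v$ by (5.1), and consider profiles $b=(b_v)$ that use only these types. We claim:

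- if the machine halts, some $b$ with $\mathbf 1\succeq b$ has $\sum_vb_v=|\mathcal Q|$;
- otherwise, every $b$ with $\mathbf 1\succeq b$ has $\sum_vb_v\le|\mathcal Q|-1/4$.

Suppose the machine halts, and take a perfect strategy. Omitted vertices have $R_v=0$, and adjacent vertices have $\tau(R_vR_{v'})=0$. Identify $\mathbb C^k$ with $\mathbb R^{2k}$, and place $\lfloor N/(2k)\rfloor$ copies of the projections in $\mathbb R^N$. This is a fit of $b_v=\tau(R_v)$, and these numbers sum to $|\mathcal Q|$.

Suppose the machine does not halt and $\mathbf 1\succeq b$. By Theorem 1, there is a fit $(P_v)$ on $\mathbb R^N$. For each question, we make its projections exactly orthogonal, one at a time.

Let $R$ be the sum of those already treated, and let $P$ be the next. By induction, $\|RP\|=o(\sqrt N)$, so $A=(I-R)P(I-R)$ is within $o(\sqrt N)$ of $P$. The spectral projection of $A$ on $(1/2,1]$ is orthogonal to $R$. It is also a nearest projection to $A$, because
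$$\|A-P'\|^2=\|A\|^2+\operatorname{tr}\big(P'(I-2A)\big)$$
for every projection $P'$. So it is within $o(\sqrt N)$ of $P$.

Call the resulting projections $R_v$, with $R_v=0$ for omitted vertices. Adjacent vertices satisfy $\tau(R_vR_{v'})=o(1)$. The projections $Z_q=I-\sum_oR_{q,o}$ satisfy
$$\sum_q\tau(Z_q)\le|\mathcal Q|-\sum_vb_v+o(1).$$
Assign each $Z_q$ to an arbitrary answer to obtain a strategy. On each pair $(q,q')$ in the support of $\mu$, it wins with probability at least
$$\tau\big((I-Z_q)(I-Z_{q'})\big)-o(1)\ \ge\ 1-2\Big(|\mathcal Q|-\sum_vb_v\Big)-o(1).$$
The overall winning probability is at most $1/2$, which proves the claim.

**Part 1.** Let $\nu$ be the number of vertices. List the finitely many profiles whose entries $b_v\in[0,1]$ are multiples of $1/(8\nu)$ and sum to at least $|\mathcal Q|-1/8$. If the machine halts, rounding down the profile in the claim shows that $\mathbf 1$ dominates one of them. Otherwise it dominates none.

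Running the proposed algorithm on every listed profile would therefore terminate exactly when the machine runs forever. Running the machine in parallel would decide the halting problem.

**Part 2.** An algorithm for $W$ could test $W(\mathbf 1,b)<\sum_S|S|^2b_S$ with increasing accuracy, and halt once the inequality is certified. By Theorem 1, this contradicts part 1.

**Part 3.** Offer each type $S_v$ at price one, and complete records at price $|\mathcal Q|-1/4$. If the machine halts, the claim gives an arbitrage.

Suppose it does not halt, and let $a\succeq b$ use only types on the menu. By Corollary 2, we may cancel their common part, so that no type appears in both. Let $\alpha$ be the amount of complete records in $a$.

The profile $b$ has no complete records, since only complete records can support them. If $b_v>0$, the only records of $a$ that contain $S_v$ are complete, because source $v$ belongs to no other $S_{v'}$. Hence $b$ fits in $\alpha\mathbf 1$. By the claim and homogeneity,
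$$p\cdot b=\sum_vb_v\le\alpha\,(|\mathcal Q|-1/4)\le p\cdot a .$$
The menu thus admits arbitrage if and only if the machine halts. □
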